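# A short proof of rapid mixing and perfect sampling for logarithmic separable concave distributions on a simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the two Markov chains of Kijima and Matsui for sampling $n$ non-negative integers with sum $K$ according to a product of positive log-concave weights. We give a short proof of their main results: the first chain is within total variation distance $\varepsilon$ of stationarity after $\lceil \frac12 n(n-1)\ln(K\varepsilon^{-1})\rceil$ steps, and the second is monotone and so yields a perfect sampler. Both follow from a sign rule: when two states are updated with the same random number, their differences at the two updated coordinates cannot come out with opposite signs. Applying the rule to arbitrary pairs of states removes path coupling and the case analyses from the proof. Under the additional Condition 1 of Kijima and Matsui, the rule also gives their $O(n^3\ln(Kn))$ bound on the expected number of transitions of the perfect sampler.

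## 1 Introduction

A natural way to sample an integer vector with a prescribed sum is to pick two coordinates repeatedly and split their total afresh. Dyer and Greenhill [2] analyzed such a chain for two-rowed contingency tables, and Matsui, Motoki and Kamatani [9] did so for discretized Dirichlet distributions. Kijima and Matsui [7] treated every product of positive log-concave weights. They also showed that updating only consecutive coordinates gives a monotone chain, to which coupling from the past (CFTP) [10] applies. All of these mixing bounds use the path coupling theorem of Bubley and Dyer [1].

The proof in [7] starts from the *alternating inequalities*, a two-variable form of Efron's monotonicity theorem [3]. The shortest version of this route that we know is that of Fu, Qin and Wang [4, Lemmas 5.2 and 5.3], written for a chain on three coordinates. They obtain two stochastic dominations from likelihood ratios, couple adjacent states according to which pair is updated, and invoke path coupling. Jiang [6, Section 5.2] also glues couplings of adjacent states along a path for a related chain.

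We compare two arbitrary states directly. The sign rule (Lemma 3.2) says that their differences at the two updated coordinates cancel as far as they possibly can. This shortens each part of the argument.

- The change of the $\ell_1$ distance in one step is given by an exact formula, and one inequality turns that formula into the mixing bound. No graph of adjacent states and no path coupling theorem are needed.
- Monotonicity holds because an updated partial sum of the differences lies between its two neighbours. This replaces the chains of covering relations and the three cases in [7].
- Under Condition 1, one linear potential bounds the tail of the coalescence time. This replaces a weighted path metric, a further three cases, and submultiplicativity.

The only result we quote is the general CFTP theorem, which turns a monotone chain into a sampler.

The chains, the theorems and the weights in Section 4.3 are due to Kijima and Matsui. The sign rule is a reformulation of the known two-variable monotonicity [3, 4, 7], and Lemma 3.1 arranges the usual ratio argument so that it gives both inequalities at once. Cancellation of opposite discrepancies is a standard idea for attractive particle systems; see Gobron and Saada [5]. For three coordinates and one family of weights, Luiz [8, Appendix E.2] already couples arbitrary states by a common quantile. There the new distance is controlled by the single coordinate that is not updated. Linear potentials for monotone chains are used by Wilson [11]. Our contribution is the direct derivation of the results of [7], for every $n$ and with the same constants, through (4), (5) and (6) below.

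## 2 Preliminaries and Results

### 2.1 Logarithmic Separable Concave Function

Let $\mathbb Z_+$ be the set of non-negative integers. Fix integers $n\ge2$ and $K\ge1$, and put

$$\Xi=\{x\in\mathbb Z_+^n \mid x_1+\dots+x_n=K\},\qquad N=\frac{n(n-1)}2 .$$

Positive functions $f_1,\dots,f_n$ on $\mathbb Z_+$ define a distribution on $\Xi$ by

$$\pi(x)=\frac1C\prod_{i=1}^n f_i(x_i),$$

where $C$ is the normalizing constant. A positive function $f$ is *log-concave* if $f(c+1)/f(c)$ is non-increasing in $c$. We call $\pi$ *logarithmic separable concave* if every $f_i$ is log-concave. Examples from [7] are the stationary distributions of closed Jackson networks and, after a shift of coordinates, discretized Dirichlet distributions with all parameters at least 1.

### 2.2 Main results

For an ergodic chain on $\Xi$ with stationary distribution $\pi$, let $P_x^t$ be its law after $t$ steps from $x$. Write $d_{\rm TV}(\nu,\pi)=\frac12\sum_z|\nu(z)-\pi(z)|$. For $0<\varepsilon<1$, the *mixing time* $\tau(\varepsilon)$ is the least $t\in\mathbb Z_+$ such that $d_{\rm TV}(P_x^s,\pi)\le\varepsilon$ for all $x$ and all $s\ge t$.

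**Theorem 2.1** ([7]) *Let $\pi$ be logarithmic separable concave. The chain $\mathcal M_A$ of Section 3 is ergodic, has stationary distribution $\pi$, and satisfies*

$$\tau(\varepsilon)\le\Big\lceil \frac{n(n-1)}2\ln(K\varepsilon^{-1})\Big\rceil .$$

The rounding is implicit in [7] and cannot be dropped. Indeed, for $n=2$, $K=1$ and uniform $\pi$, we have $\tau(2/5)=1>\ln(5/2)$.

Suppose a chain moves by $x\mapsto\phi(x,\lambda)$, where $\phi$ is deterministic and $\lambda$ is drawn independently from a fixed distribution at each step. The chain is *monotone* for a partial order $\succeq$ if $x\succeq y$ implies $\phi(x,\lambda)\succeq\phi(y,\lambda)$ for every $\lambda$.

**Theorem 2.2** ([7]) *Let $\pi$ be logarithmic separable concave. The chain $\mathcal M_P$ of Section 4 is ergodic, has stationary distribution $\pi$, and is monotone for a partial order with a greatest and a least element. Hence it gives a perfect sampler for $\pi$.*

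As in [7], we prove both theorems under the weaker hypothesis of the alternating inequalities.

## 3 Approximate Sampler

For indices $i<j$ and $a,b\in\mathbb Z_+$, define

$$F_{ij}(a,b)=\frac{\sum_{l=0}^{a}f_i(l)f_j(a+b-l)}{\sum_{l=0}^{a+b}f_i(l)f_j(a+b-l)},\qquad F_{ij}(-1,b)=0 . \tag{1}$$

We write $F$ when the indices are clear. To *update a state $x$ at $(i,j)$ with $u\in[0,1)$* is to replace $(x_i,x_j)$ by the unique $(a,b)\in\mathbb Z_+^2$ such that

$$a+b=x_i+x_j,\qquad F(a-1,b+1)\le u<F(a,b). \tag{2}$$

One step of $\mathcal M_A$ is an update at one of the $N$ pairs, chosen uniformly, with an independent uniform $u$.

For uniform $u$, the update draws $(x_i,x_j)$ from $\pi$ conditioned on the other coordinates, so it preserves $\pi$. Every split of the total has positive probability, so the chain can stay put or move one unit between any two coordinates. Hence $\mathcal M_A$ is ergodic.

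The *alternating inequalities* for $(i,j)$ read

$$F(a,b+1)\le F(a,b)\le F(a+1,b)\qquad(a,b\in\mathbb Z_+,\ a+b<K). \tag{3}$$

(In the notation of [7], $F_{ij}(a,b)=g_{ij}^{a+b}(a)$.) They say that on the triangle $a+b\le K$, the function $F$ is non-decreasing in $a$ and non-increasing in $b$.

**Lemma 3.1** *If $f_i$ and $f_j$ are log-concave, then (3) holds.*

**Proof:** Extend the weights by zero to the negative integers. For log-concave $f$, multiplying consecutive ratios shows that $f(c+s)/f(c)$, as a function of $c\in\mathbb Z_+$, is non-increasing if $s\ge0$ and non-decreasing if $s\le0$. Divide the numerator and denominator of (1) by $f_i(a)f_j(b)$:

$$F(a,b)=\frac{\sum_{s\le0}w_s}{\sum_{s\le0}w_s+\sum_{s>0}w_s},\qquad w_s=\frac{f_i(a+s)}{f_i(a)}\cdot\frac{f_j(b-s)}{f_j(b)} .$$

When $a$ is raised or $b$ is lowered, each $w_s$ with $s\le0$ can only grow, and each $w_s$ with $s>0$ can only shrink. So $F$ can only grow. $\square$

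For states $x,y\in\Xi$, write $\delta=x-y$. A prime denotes the value of a quantity after both states are updated at the same pair with the same $u$.

**Lemma 3.2 (Sign rule)** *If (3) holds for $(i,j)$, then for all $x,y\in\Xi$ and all $u$, the update at $(i,j)$ gives $\delta_i'\,\delta_j'\ge0$.*

**Proof:** Otherwise the two new pairs are, in some order, $(a,b)$ and $(c,d)$ with $a<c$ and $b>d$. Then (2) and (3) give the contradiction

$$u<F(a,b)\le F(a,d+1)\le F(c-1,d+1)\le u. \qquad\square$$

**Theorem 3.3** *If (3) holds for all pairs $i<j$, then $\mathcal M_A$ satisfies $d_{\rm TV}(P_x^t,\pi)\le K(1-1/N)^t$ for all $x\in\Xi$ and $t\in\mathbb Z_+$.*

**Proof:** Let $D=D(x,y)=\frac12\sum_i|\delta_i|$. The positive entries of $\delta$ sum to $D$ and the negative entries sum to $-D$. In particular $|\delta_i|\le D\le K$, and $D\ge1$ unless $x=y$.

An update at $(i,j)$ preserves $\delta_i+\delta_j$, so the sign rule gives

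$$|\delta_i'|+|\delta_j'|=|\delta_i+\delta_j| .$$

Thus $D$ drops by exactly $\min\{|\delta_i|,|\delta_j|\}$ if $\delta_i\delta_j<0$, and is unchanged otherwise. For $x\ne y$, averaging over the pairs gives

$$D-\mathrm E[D']=\frac1N\sum_{i:\,\delta_i>0}\ \sum_{j:\,\delta_j<0}\min\{|\delta_i|,|\delta_j|\}\ \ge\ \frac1N\sum_{i:\,\delta_i>0}\ \sum_{j:\,\delta_j<0}\frac{|\delta_i|\,|\delta_j|}{D}=\frac DN . \tag{4}$$

Equal states stay equal, so $\mathrm E[D']\le(1-1/N)D$ for all $x,y$.

Now run two copies with common updates, from $X_0=x$ and from $Y_0$ distributed as $\pi$. Since $Y_t$ has law $\pi$,

$$d_{\rm TV}(P_x^t,\pi)\le\Pr[X_t\ne Y_t]\le\mathrm E[D(X_t,Y_t)]\le K(1-1/N)^t. \qquad\square$$

The last bound is at most $\varepsilon$ once $t\ge N\ln(K\varepsilon^{-1})$. Together with Lemma 3.1, this proves Theorem 2.1.

## 4 Perfect Sampler

### 4.1 Monotone CFTP

Consider a monotone chain with update function $\phi$, greatest state $x_U$ and least state $x_L$. Let $\lambda_{-1},\lambda_{-2},\dots$ be independent random inputs, each generated when first needed and then kept.

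**Algorithm 1** For $T=1,2,4,\dots$, start copies at $x_U$ and $x_L$ at time $-T$, and run both to time $0$ with the inputs $\lambda_{-T},\dots,\lambda_{-1}$. Stop at the first $T$ for which they agree at time $0$, and output their common state.

**Theorem 4.1** (Propp and Wilson [10]) *For a finite ergodic monotone chain with a greatest and a least state, Algorithm 1 stops almost surely, and the law of its output is exactly the stationary distribution.*

### 4.2 Monotone Markov Chain

One step of $\mathcal M_P$ draws $\lambda$ uniformly from $[1,n)$, sets $i=\lfloor\lambda\rfloor$, and updates at $(i,i+1)$ with $u=\lambda-i$. As before, $\pi$ is stationary. The chain is ergodic because it can stay put or move one unit between consecutive coordinates.

For states $x,y$, let $S_m=\delta_1+\dots+\delta_m$, so that $S_0=S_n=0$. Define $x\succeq y$ to mean that $S_m\ge0$ for all $m$. This partial order has greatest element $x_U=(K,0,\dots,0)$ and least element $x_L=(0,\dots,0,K)$.

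**Theorem 4.2** *If (3) holds for all consecutive pairs $(i,i+1)$, then $\mathcal M_P$ is monotone.*

**Proof:** Let $x\succeq y$. An update at $(i,i+1)$ changes no partial sum except $S_i$. The increments of the sequence $S_{i-1},S_i',S_{i+1}$ are $\delta_i'$ and $\delta_{i+1}'$, so by the sign rule its middle term lies between the other two. Hence

$$S_i'\ge\min\{S_{i-1},S_{i+1}\}\ge0, \tag{5}$$

and $x'\succeq y'$. $\square$

Lemma 3.1 and Theorems 4.1 and 4.2 prove Theorem 2.2.

### 4.3 Expected Running Time

The main theorems are now proved. We also recover the conditional running time bound of [7].

Let $m_i(k)$ be the mean of the new $i$th coordinate when a total of $k$ is split by an update at $(i,i+1)$. Summing tail probabilities gives

$$m_i(k+1)-m_i(k)=\sum_{l=0}^k\big(F_{i,i+1}(l,k-l)-F_{i,i+1}(l,k+1-l)\big).$$

The right side is the sum in Condition 1 of [7]. We need that condition only in the following range.

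**Condition 1** *For $1\le i<n$ and $0\le k<K$, we have $m_i(k+1)-m_i(k)\ge\frac12$.*

**Theorem 4.3** ([7]) *If (3) holds for all consecutive pairs and Condition 1 holds, then Algorithm 1 for $\mathcal M_P$ makes $O(n^3\ln(Kn))$ transitions in expectation.*

Put $M=n(n-1)^2$. We first bound the probability that the extreme states have not met.

**Lemma 4.4** *Under the hypotheses of Theorem 4.3, copies $X_t,Y_t$ of $\mathcal M_P$ run from $x_U,x_L$ with common inputs satisfy*

$$\Pr[X_t\ne Y_t]\le\frac{Kn}2\Big(1-\frac1M\Big)^t .$$

*Moreover, $\mathcal M_P$ has mixing time $\tau(\varepsilon)\le\lceil M\ln(Kn/(2\varepsilon))\rceil$.*

**Proof:** For $x\succeq y$, let $e_j=\max\{y_j-x_j,0\}$. Then $e_1=0$ and $\sum_je_j=D$. Define

$$h_j=\sum_{l=1}^{j-1}(n-l),\qquad \Phi=\sum_{j=1}^nh_je_j .$$

The $h_j$ are non-negative and increasing, with $h_2=n-1$ and $h_n=N$. So $(n-1)D\le\Phi\le ND$.

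Consider an update at $(i,i+1)$. Put $k=x_i+x_{i+1}$ and $r=\max\{y_i+y_{i+1}-k,0\}$. The sign rule gives

$$e_i'+e_{i+1}'=r\le e_i+e_{i+1}.$$

If $r>0$, it also gives $e_i'=y_i'-x_i'$, whose mean over $u$ is $m_i(k+r)-m_i(k)$. So $\mathrm E[e_i']\ge r/2$ by Condition 1, and this bound is trivial if $r=0$. Therefore

$$\mathrm E[h_ie_i'+h_{i+1}e_{i+1}']\le\frac{h_i+h_{i+1}}2\,r\le\frac{h_i+h_{i+1}}2\,(e_i+e_{i+1}).$$

Subtract $h_ie_i+h_{i+1}e_{i+1}$ and average over $i$:

$$\mathrm E[\Phi']-\Phi\le\frac1{2(n-1)}\sum_{i=1}^{n-1}(n-i)(e_i-e_{i+1})=-\frac{D}{2(n-1)}\le-\frac\Phi M . \tag{6}$$

The equality holds because $e_1=0$ and every other $e_j$ has coefficient $-1$ in the sum.

By Theorem 4.2 we have $X_t\succeq Y_t$ for all $t$, so (6) applies at every step. Initially $\Phi=KN$. Hence

$$\Pr[X_t\ne Y_t]\le\frac{\mathrm E[\Phi(X_t,Y_t)]}{n-1}\le\frac{Kn}2\Big(1-\frac1M\Big)^t .$$

Copies run with the same inputs from any $x$ and from $\pi$ stay between $Y_t$ and $X_t$, so they agree whenever $X_t=Y_t$. The same expression therefore bounds $d_{\rm TV}(P_x^t,\pi)$, which gives the mixing time. $\square$

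**Proof of Theorem 4.3:** Let $T_*\ge1$ be the least $t$ such that the copies started from $x_U$ and $x_L$ at time $-t$ agree at time $0$. By monotonicity, copies started earlier also agree. So $\Pr[T_*>t]=\Pr[X_t\ne Y_t]$. With $t_0=\lceil M\ln(Kn/2)\rceil$, Lemma 4.4 gives

$$\mathrm E[T_*]=\sum_{t\ge0}\Pr[T_*>t]\le t_0+\sum_{s\ge0}(1-1/M)^s=t_0+M=O(n^3\ln(Kn)).$$

The last value of $T$ in Algorithm 1 is less than $2T_*$. Hence the two copies make $2(1+2+4+\dots+T)<8T_*$ transitions in all. $\square$

## 5 Concluding Remarks

We have derived the results of [7] from one rule about signs. Log-concavity is used only in Lemma 3.1, and the alternating inequalities only in Lemma 3.2.

The contraction factor in Theorem 3.3 cannot be improved uniformly over log-concave weights. Take $K=1$, $f_1(s)=w^s$ with $w>0$, and $f_i\equiv1$ for $i\ge2$. Start $\mathcal M_A$ from a state $x$ with $x_1=0$. The single unit can reach coordinate 1 only when its current position is paired with 1, which has probability $1/N$ at each step. Thus

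$$d_{\rm TV}(P_x^t,\pi)\ge\Big(1-\frac1N\Big)^t-\frac{n-1}{w+n-1},$$

and the right side tends to the upper bound of Theorem 3.3 as $w\to\infty$.

Separability matters to the argument because it makes the split of a pair depend only on the total of that pair. We do not address the extension to general log-concave functions proposed in [7].
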